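# Adaptive Importance Sampling That Matches the Best Mixture of Products, in Polynomial Time from a Rough Start

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive importance samplers for spiky integrands often fit a mixture of product densities by nonconvex optimization. We show that the accuracy of the best such mixture can be attained in polynomial time, with leading constant one. The benchmark is the best mixture of $M$ products of $B$-bin histograms on $(0,1)^d$. The integrand need not be close to any such mixture. Given a starting mixture whose normalized importance weights are at most $K$, we construct an unbiased estimate whose relative variance per observation is within $\epsilon$ of the benchmark. Training is polynomial in $d$, $B$, $M$, $K$, $1/\epsilon$ and the size of the start. With draws from the normalized absolute integrand in place of a start, we match the benchmark in total variation, to within $\epsilon$. If the benchmark's weights have second moment at most $K$, we also match its variance outside a fraction $\epsilon$ of the mass. In that case, draws from any unknown density obeying the same moment bound suffice. The fitted densities are not themselves mixtures of products, and the polynomials have high degree.

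## 1 Introduction

Our subject is the integral

$$I=\int_{(0,1)^d} f(x)\,dx, \tag{1}$$

when $d$ is large and $f$ is a black box whose mass lies in spikes of unknown number, position and shape.

Owen & Zhou (1999) attack (1) by importance sampling from a mixture of products of univariate densities, refitted as data arrive. Such mixtures are easy to sample and can follow many spikes at once, but they are hard to fit. The variance is not convex in the parameters of the components. That paper substitutes a squared error, adds components greedily, and leaves the cost of fitting aside. The question behind the method is whether an adaptive sampler can do as well as the best mixture of $M$ products, at a cost polynomial in both $d$ and $M$.

We show that it can. Our benchmark has histogram factors with $B$ bins, which also covers bounded unimodal factors. Some information about where the mass lies is necessary, and we allow three kinds.

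1. **A safe start.** We know a mixture, possibly just the uniform density, whose normalized weights are at most $K$. Then we match the benchmark's variance (Theorem 1).
2. **Draws from the integrand.** We can sample the density proportional to $|f|$. Then we match the benchmark's total variation error. If its weights have second moment at most $K$, we also match its variance outside a fraction $\epsilon$ of the mass (Theorem 2).
3. **Pilot points.** We can sample some unknown density. If its weights and those of the benchmark have second moments at most $K$, the conclusions in item 2 still hold (Theorem 3).

Each match is to within an additive $\epsilon$, at a cost polynomial in $d,B,M,K,1/\epsilon$ and the size of the start, if there is one. We assume no smoothness of $f$, no separation of its spikes, and no mixing of a Markov chain.

The method never looks for the best mixture. It runs gradient descent on a convex form of the variance, and replaces each gradient by a tensor train that no product function can distinguish from it. The benchmark's components may be too spiky to serve as test functions. We get around this by showing that a component, cut off where it greatly exceeds a known product density, is an average of bounded *complex* products. A separate construction obtains the known product densities from draws.

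Section 2 reviews related work, and Section 3 states the results. Section 4 presents the adaptive iteration and proves Theorem 1. Section 5 builds a starting mixture from draws and proves Theorem 2. Section 6 has examples, including two showing that the qualifications are needed. Section 7 discusses limitations. The Appendix proves Theorem 3.

## 2 Literature survey

### 2.1 Adaptive importance sampling

VEGAS (Lepage 1978) adapts a single product of histograms. Cappé et al. (2008) adapt general mixtures by an EM-type update, which may stop at a local optimum. Global guarantees are available when the problem is convex, as it is for the weights of fixed components (He & Owen 2014) and for exponential families (Ryu & Boyd 2014). Delyon & Portier (2018) show that adaptation is asymptotically free when the sampling densities converge to the optimal one. Nonparametric methods such as that of Zhang (1996) have rates that deteriorate with $d$.

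Chatterjee & Diaconis (2018) and Block & Shetty (2026) determine the sample size needed with a given sampling density. Polynomial bounds for multimodal targets, such as those of Ge, Lee & Risteski (2018) and Lee & Santana-Gijzen (2025), assume that the target is close to a mixture of components on which a local Markov chain mixes. We know of no earlier polynomial-time guarantee against the best mixture of products for a general integrand.

### 2.2 Learning and tensor methods

From draws alone, the algorithms of Feldman, O'Donnell & Servedio (2008) and Chen & Moitra (2019) learn an exact mixture of $M$ products in a time whose exponent grows with $M$. Both papers give evidence that this growth is unavoidable. Liu & Moitra (2025) achieve polynomial time for distributions of exactly low rank, using draws from conditional distributions. We use function values instead, and allow any target.

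Tensor trains (Oseledets 2011) have been used as sampling densities by Dolgov et al. (2020). Our Lemma 1 is a Monte Carlo form of the tensor train singular value decomposition. Its closest precedent is the algorithm for matrix product states in Bakshi et al. (2025), which uses copies of a quantum state. Replacing such copies by draws and function values follows Tang (2019). Our iteration follows the plan of Gopalan, Kalai & Klivans (2008), who learn decision trees by gradient descent with gradients compressed in the Fourier basis.

## 3 Importance sampling

### 3.1 Variance and excess mass

Let $J=\int|f|$, with $0<J<\infty$, and let $\pi=|f|/J$. For a density $p$ and a number $c\ge1$, define

$$V(p)=\int\frac{\pi^2}{p},\qquad \Delta_c(p)=\int(\pi-cp)_+ . \tag{2}$$

If $p>0$ wherever $f\ne0$, the average of $f/p$ over $n$ draws from $p$ is unbiased for $I$, with variance $(J^2V(p)-I^2)/n$.

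The excess mass $\Delta_c(p)$ is the part of $\pi$ missed by rejection sampling under the envelope $cp$. In particular, $\Delta_1(p)$ is the total variation distance from $\pi$ to $p$. We always have $\Delta_c(p)\le V(p)/c$.

### 3.2 Mixture model

Write $x=(x^1,\dots,x^d)$ and divide each axis into $B$ equal bins. A *step function* is constant on each resulting cell. A *step product* is a product of $d$ univariate step functions. Let $\mathcal P_M$ consist of the densities

$$p(x)=\sum_{m=1}^M\gamma_m\mu_m(x),\qquad \gamma_m\ge0,\quad\sum_m\gamma_m=1, \tag{3}$$

where each $\mu_m$ is a step product and a density. Put $V_M^*=\min_{p\in\mathcal P_M}V(p)$. Minima over $\mathcal P_M$ exist by compactness and lower semicontinuity.

This benchmark accounts for any mixture $p$ of $M$ products of unimodal densities bounded by $U$. Beta densities with $\alpha,\beta\ge1$ and $\alpha+\beta\le U$ are of this kind. The smallest step function above such a factor has integral at most $1+2U/B$. For $B\ge2dU/\epsilon$ we therefore have $p\le e^\epsilon p'$ with $p'\in\mathcal P_M$, and so $V_M^*\le e^\epsilon V(p)$.

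### 3.3 Main results

We count one step for an evaluation of $f$, a random draw, or a real arithmetic operation, including a square root. Symmetric eigenproblems and linear programs of polynomial size are counted as polynomial. All our polynomials have absolute degrees.

Given $Q_1,\dots,Q_N\in\mathcal P_1$, write $\bar Q=\max_kQ_k$, so that $1\le\int\bar Q\le N$. We always take one $Q_k$ to be uniform, so that $\bar Q>0$.

We call a density $q=\tilde q/Z$ *explicit* if it has two properties. First, $\tilde q$ can be evaluated in polynomially many steps without calling $f$. Second, $\tilde q/\bar Q$ and its reciprocal are polynomially bounded, for known $Q_1,\dots,Q_N$ with $N$ polynomial. We can then sample $q$ exactly, by rejection from $N^{-1}\sum_kQ_k$, and estimate $Z$ to any accuracy, all without calling $f$.

**Theorem 1** Suppose we are given $q_0\in\mathcal P_N$ and $K$ with $\pi\le Kq_0$. For any $M\ge1$ and $0<\epsilon<1$, a training phase of $\mathrm{poly}(d,B,M,N,K,1/\epsilon)$ steps produces an explicit density $q$ with

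$$E\,V(q)\le V_M^*+\epsilon. \tag{4}$$

For any $n\ge1$, a further $n$ evaluations of $f$ then give an unbiased estimate $\hat I$ with

$$\mathrm{Var}(\hat I)\le\frac{J^2V_M^*-I^2+2\epsilon J^2}{n}. \tag{5}$$

The expected number of steps per further evaluation is polynomial in the same quantities.

For the uniform start, $K$ bounds $\sup|f|/J$, which can be exponential in $d$. The next two theorems need no such bound.

**Theorem 2** Suppose we can evaluate $f$ and draw independently from $\pi$. Let $M\ge1$, $1\le c\le K$ and $0<\epsilon<1$ be given. Each of the following can be done in $\mathrm{poly}(d,B,M,K,1/\epsilon)$ steps, with probability at least $1-\epsilon$.

(a) We can find an explicit density $q$ with $\Delta_c(q)\le\min_{p\in\mathcal P_M}\Delta_c(p)+\epsilon$.

(b) If $V_M^*\le K$, we can estimate $J$ with relative error at most $\epsilon$, and find an explicit density $q$ such that, for some function $0\le\tilde\pi\le\pi$,

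$$\int\tilde\pi\ge1-\epsilon,\qquad\int\frac{\tilde\pi^2}{q}\le V_M^*+\epsilon .$$

Part (a) assumes nothing about $\pi$. With $c=1$, it says that mixtures of products can be learned agnostically in polynomial time from draws and function values.

**Theorem 3** Suppose $V_M^*\le K$. Then Theorem 2 remains true when the draws come from any density $\nu$ with $V(\nu)\le K$ instead of from $\pi$. The density $\nu$ need not be known.

The pilot points in Theorem 3 may therefore give the spikes the wrong relative weights.

Below, "with high probability" means with probability at least $1-\beta$, for any chosen $\beta>0$, at a cost polynomial in $1/\beta$. Polynomially many such events can be made to hold together. Norms and inner products of functions are those of $L^2(dx)$.

## 4 Adaptive importance sampling

### 4.1 Tensor trains

Let $\mathcal H$ be the $B$-dimensional space of real univariate step functions. A *chain* is a sequence of function spaces

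$$U_0=\mathbb R,\qquad U_j\subseteq U_{j-1}\otimes\mathcal H,\quad j=1,\dots,d.$$

Its *width* is $\max_{j\ge1}\dim U_j$. The zero chain has $U_j=\{0\}$ for $j\ge1$. We store an orthonormal basis of each $U_j$ by its coefficients in the basis of $U_{j-1}\otimes\mathcal H$.

A function $\phi\in U_j$ can be evaluated by $j$ matrix multiplications. Propagating Gram matrices along the chain gives the integral of $\phi^2$ over any product of unions of bins. Hence a mixture of densities of the form $\phi^2$ is *tractable*: in polynomially many steps we can draw from it, and compute the law of one coordinate given any set of others.

### 4.2 Compressing a function

**Lemma 1** Let $\psi$ be a real function and $s$ a density with $\psi^2\le s$. Suppose we can draw from $s$ and evaluate $\psi(x)\psi(x')/s(x)$. Given a chain $U$ of width $w$ and $0<\eta<1$, put $r=\lceil3d/\eta^2\rceil$. In $\mathrm{poly}(d,B,w,1/\eta)$ steps we can find a chain $U'$ of width at most $w+r$, with $U_j\subseteq U_j'$, such that with high probability

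$$|\langle\psi-P\psi,\mu\rangle|\le\eta \tag{6}$$

for every complex step product $\mu$ with $\|\mu\|\le1$. Here $P$ is the orthogonal projection onto $U'_d$. If we can also evaluate $\psi/s$, then we can find $h\in U_d'$ with $\|h-P\psi\|\le\eta$, with high probability.

**Proof:** Suppose $U'_{j-1}$ has been built. Write $x=(a,b)$, where $a$ holds the first $j$ coordinates. Let $e(a)\in\mathbb R^D$ list an orthonormal basis of $U'_{j-1}\otimes\mathcal H$, and put

$$z(b)=\int e(a)\psi(a,b)\,da,\qquad C=\int z(b)z(b)^T\,db.$$

The matrix $C$ is positive semidefinite. By Bessel's inequality its trace is at most $\|\psi\|^2\le1$.

Draw $(a,b)$ from $s$, and independently draw $a'$ from $|e|^2/D$. The random matrix

$$\frac{\psi(a,b)\psi(a',b)}{s(a,b)}\cdot\frac{D\,e(a)e(a')^T}{|e(a')|^2}$$

has mean $C$. Its mean squared Frobenius norm is

$$D\int\frac{\psi(a,b)^2}{s(a,b)}\,|e(a)|^2\,\psi(a',b)^2\,da\,da'\,db\le D^2 .$$

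Average $\lceil dr^2D^2/\beta\rceil$ copies and symmetrize. The result $\hat C$ is within $1/r$ of $C$ in operator norm, except with probability $\beta/d$.

Let $U'_j$ be spanned by $U_j$ and the leading $\min(r,D)$ eigenvectors of $\hat C$. Every eigenvalue of $C$ after the $r$th is at most $1/r$. By Weyl's inequality, any complex $v$ in $U'_{j-1}\otimes\mathcal H$ that is orthogonal to $U_j'$ therefore satisfies

$$v^*Cv\le3\|v\|^2/r. \tag{7}$$

To prove (6), we may take $\mu=\mu_1\otimes\cdots\otimes\mu_d$ with factors of norm one. Starting from $u_0=1$, write

$$u_{j-1}\otimes\mu_j=u_j+v_j,\qquad u_j\in U'_j,\quad v_j\perp U_j',$$

where the spaces are complexified. Then $\sum_j\|v_j\|^2\le1$, and

$$\mu=u_d+\sum_{j=1}^dv_j\otimes\mu_{j+1}\otimes\cdots\otimes\mu_d .$$

Each term of the sum is orthogonal to $U_d'$. By the Cauchy–Schwarz inequality in $b$ and (7), the $j$th term has inner product with $\psi$ at most $(3/r)^{1/2}\|v_j\|$ in modulus. The total is at most $(3d/r)^{1/2}\le\eta$.

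Finally, let $e$ list an orthonormal basis of $U_d'$, and draw $X$ from $s$. The vector $\psi(X)e(X)/s(X)$ is unbiased for the coefficients of $P\psi$. Its mean squared length is at most $\dim U_d'$, so an average of polynomially many copies gives $h$. $\square$

### 4.3 Iteration

We now fit a multiple $\theta(x)\bar Q(x)$ of a known envelope, under a convex loss. Let $\ell(x,\theta)\ge0$ be convex and $L$-Lipschitz in $\theta\in\mathbb R$, with $\ell(x,0)\le L$ and $L\ge1$. Suppose that a subgradient $\ell'(x,\theta)$ can be computed with one evaluation of $f$. Define

$$\mathcal L(\theta)=\int\ell(x,\theta(x))\,\bar Q(x)\,dx.$$

Partition the cube into sets $R_1,\dots,R_N$ with $\bar Q=Q_k$ on $R_k$, breaking ties by the smallest index. Algorithm 1 treats each set separately.

---

**Given:** $\ell$, $Q_1,\dots,Q_N$, $M$, $c\ge1$ and $0<\epsilon<1$.

Set $A=2Lc/\epsilon$, $G=MA$, $T=\lceil(14NLG/\epsilon)^2\rceil$ and $\sigma=G/\sqrt T$.

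**for** $k=1,\dots,N$ **do**

- Start from $\Theta_1=0$ and the zero chain.
- **for** $t=1,\dots,T$ **do**
  - Put $\psi_t=L^{-1}1_{R_k}\sqrt{Q_k}\;\ell'(x,\Theta_t/\sqrt{Q_k})$.
  - Use Lemma 1, with $s=Q_k$ and $\eta=1/T$, to enlarge the chain and obtain $h_t$.
  - Put $\Theta_{t+1}=\Theta_t-\sigma h_t$.
- On $R_k$, put $\theta=T^{-1}\sum_{t=1}^T\Theta_t/\sqrt{Q_k}$.

**Deliver:** $\theta$.

---

Algorithm 1: Gradient descent with compressed gradients. Each $\Theta_t$ is a tensor train, and evaluating it does not call $f$.

**Lemma 2** Algorithm 1 takes $\mathrm{poly}(d,B,M,N,L,c,1/\epsilon)$ steps. With high probability,

$$\mathcal L(\theta)\le\mathcal L(\kappa p/\bar Q)+\epsilon\qquad\text{for all }p\in\mathcal P_M\text{ and }0\le\kappa\le c. \tag{8}$$

**Proof:** The width never exceeds $T\lceil3dT^2\rceil$, so the cost is polynomial. Suppose that every use of Lemma 1 succeeds, and fix $\kappa$ and $p=\sum_m\gamma_m\mu_m$.

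We first cut off the components of $p$. Let $F(u)=\min(u,A^2/u)$ for $u>0$, with $F(0)=0$, and put

$$\theta^*=\sum_{m=1}^MF(\kappa\gamma_m\mu_m/\bar Q).$$

Then $0\le\theta^*\le\kappa p/\bar Q$, and the second inequality is an equality unless $\kappa p>A\bar Q$. The integral of $\bar Q$ over that exceptional set is at most $c/A$. On it, convexity gives

$$\ell(x,\theta^*)\le\max\{\ell(x,0),\ell(x,\kappa p/\bar Q)\}\le L+\ell(x,\kappa p/\bar Q).$$

Hence

$$\mathcal L(\theta^*)\le\mathcal L(\kappa p/\bar Q)+\epsilon/2. \tag{9}$$

Next we express the cutoff through products. Representing a function of an additive statistic by its Fourier transform is a device familiar from Barron (1993). If $\xi$ is a standard Cauchy variable, then for $u>0$,

$$F(u)=Ae^{-|\log(u/A)|}=A\,E\big((u/A)^{i\xi}\big).$$

Fix $k$ and define

$$\Theta^*=\sqrt{Q_k}\sum_mF\Big(\frac{\kappa\gamma_m\mu_m}{Q_k}\Big)=A\sum_mE\bigg(\sqrt{Q_k}\Big(\frac{\kappa\gamma_m\mu_m}{AQ_k}\Big)^{i\xi}\bigg), \tag{10}$$

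where a term is zero wherever $Q_k$ or $\kappa\gamma_m\mu_m$ vanishes. On $R_k$ we have $\Theta^*=\sqrt{Q_k}\,\theta^*$.

For each value of $\xi$, the function inside the expectation is a complex step product. Its modulus is at most $\sqrt{Q_k}$, so its norm is at most one, however spiky $\mu_m$ may be. Let $P_t$ be the projection produced at iteration $t$. From (6) and (10),

$$\|\Theta^*\|\le G,\qquad|\langle\psi_t-P_t\psi_t,\Theta^*\rangle|\le\eta G. \tag{11}$$

It remains to compare the iterates with $\Theta^*$. The functional

$$\mathcal L_k(\Theta)=\int_{R_k}\ell(x,\Theta/\sqrt{Q_k})\,Q_k$$

is convex, with subgradient $L\psi_t$ at $\Theta_t$. The chains increase, so $P_t\Theta_t=\Theta_t$. Together with (11), this gives

$$\frac{\mathcal L_k(\Theta_t)-\mathcal L_k(\Theta^*)}{L}\le\langle\psi_t,\Theta_t-\Theta^*\rangle\le\langle h_t,\Theta_t-\Theta^*\rangle+\eta\|\Theta_t-\Theta^*\|+\eta G.$$

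Since $\|h_t\|\le2$, we have $\|\Theta_t-\Theta^*\|\le2\sigma T+G\le3G\sqrt T$. The last two terms thus total at most $4G/\sqrt T$. Expanding $\|\Theta_{t+1}-\Theta^*\|^2$ and summing over $t$ gives

$$\sum_{t=1}^T\langle h_t,\Theta_t-\Theta^*\rangle\le\frac{G^2}{2\sigma}+2\sigma T=\frac52G\sqrt T.$$

By convexity, the value of $\mathcal L_k$ at the average iterate exceeds $\mathcal L_k(\Theta^*)$ by at most $7LG/\sqrt T\le\epsilon/(2N)$. Summing over $k$ and applying (9) proves (8). $\square$

### 4.4 Variance of the estimate

**Lemma 3** Let $0\le g\le\Gamma\bar Q$, where $\Gamma\ge1$ and $g(x)$ can be computed with one evaluation of $f$. Let $c\ge1$ and $0<\epsilon<1$. In $\mathrm{poly}(d,B,M,N,\Gamma,c,1/\epsilon)$ steps we can find an explicit density $q=\tilde q/Z$ with $\epsilon\bar Q/N\le\tilde q\le(\Gamma+1)\bar Q$. With high probability,

$$\Big(\int\frac{g^2}{q}\Big)^{1/2}\le\Big(\int\frac{g^2}{p}\Big)^{1/2}+\epsilon$$

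for every $p\in\mathcal P_M$ with $\int g^2/p\le c^2$.

**Proof:** Put $y=g/\bar Q$, $\delta=\epsilon/N$ and $L=2\Gamma^2/\delta^2$. Define

$$\ell(x,\theta)=\frac{y^2}{\delta+\theta}+\delta+\theta\quad\text{for }\theta\ge0,$$

and $\ell(x,\theta)=\ell(x,0)+L|\theta|$ for $\theta<0$. This loss meets the conditions of Section 4.3. Clipping $\theta$ to $[0,\Gamma]$ cannot increase it. Run Algorithm 1, clip the output, and set $\tilde q=(\delta+\theta)\bar Q$.

Apply (8) with $\kappa=(\int g^2/p)^{1/2}$. We may assume $\kappa>0$, since otherwise $g=0$. Then

$$2\Big(\int\frac{g^2}{q}\Big)^{1/2}\le\int\frac{g^2}{\tilde q}+\int\tilde q\le\int\frac{g^2}{\kappa p}+\kappa+\delta N+\epsilon=2\kappa+2\epsilon.\qquad\square$$

**Proof of Theorem 1:** Let the $Q_k$ be the components of $q_0$ together with the uniform density, and let $N$ now count them all. Increasing $M$ only strengthens the claim, so we may assume $M\ge N$. Then $V_M^*\le V(q_0)\le K$.

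Importance sampling from $q_0$ gives $\hat J\in[J/2,2J]$ with high probability. Here and later, an estimate of $J$ that is zero or undefined is replaced by one. Put $g=\min(|f|/\hat J,\,2K\bar Q)$. When $\hat J\in[J/2,2J]$, this equals $(J/\hat J)\pi$.

Apply Lemma 3 with $\Gamma=2K$, $c=2\sqrt K$ and accuracy $\epsilon'=\epsilon/(16\sqrt K)$. With high probability $V(q)^{1/2}\le(V_M^*)^{1/2}+2\epsilon'$, and so $V(q)\le V_M^*+\epsilon/2$. In all cases, the bounds on $\tilde q$ give

$$V(q)\le\bar V=(2K+1)N^2K/\epsilon'.$$

Taking the failure probability below $\epsilon/(2\bar V)$ proves (4).

Now condition on the training. Draw $X_1,\dots,X_n$ from $q$ by rejection. Independently, estimate $Z=\int\tilde q$ by importance sampling from $N^{-1}\sum_kQ_k$. With $n$ times a polynomial number of draws, none of which calls $f$, this gives an unbiased $\hat Z$ with relative variance at most $\epsilon/(n\bar V)$. Put

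$$\hat I=\frac{\hat Z}{n}\sum_{i=1}^n\frac{f(X_i)}{\tilde q(X_i)}.$$

This is $\hat Z/Z$ times the ordinary estimate based on $q$, and the two factors are independent. The ordinary estimate has second moment at most $J^2\bar V$. Therefore $\hat I$ is conditionally unbiased, with conditional variance at most $(J^2V(q)-I^2+\epsilon J^2)/n$. Averaging over the training and using (4) gives (5). $\square$

## 5 Mixtures of products from draws

This section assumes that we can draw from $\pi$. We build an envelope $\bar Q$ that covers nearly all the mass covered by the benchmark. We take $\epsilon<1/2$ throughout.

If $u,v\ge0$ have integrals at most one, the Cauchy–Schwarz inequality gives

$$\int\min(u,v)\ge\frac12\Big(\int\sqrt{uv}\Big)^2. \tag{12}$$

### 5.1 A tractable dominating density

**Lemma 4** Suppose that $\int\sqrt{\pi\mu}\ge\tau$ for some $\mu\in\mathcal P_1$, where $\tau>0$ is given. In $\mathrm{poly}(d,B,1/\tau,1/\epsilon)$ steps we can find $\hat J$, a tractable step density $\rho$ and a set $R$ such that, with high probability, $|J/\hat J-1|\le\epsilon$ and

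$$\pi\le\Lambda_0\rho\ \text{ off }R,\qquad\int_R\sqrt{\pi\mu}<\tau\ \text{ for all }\mu\in\mathcal P_1.$$

Here $\Lambda_0\ge1$ is a known polynomial in $d/\tau$.

**Proof:** Let $R$ be any set whose membership we can test. Apply Lemma 1 to $\psi=\sqrt\pi\,1_R$, with $s=\pi$, $\eta=\tau/2$ and the zero chain. This does not require $J$, because

$$\psi(x)\psi(x')/s(x)=1_R(x)1_R(x')\,|f(x')/f(x)|^{1/2}.$$

Let $e$ list an orthonormal basis of the resulting space $U_d'$, whose dimension $D$ is at most $r=\lceil12d/\tau^2\rceil$. Define the tractable density $\rho_R=|e|^2/D$.

Suppose some $\mu\in\mathcal P_1$ has $\int_R\sqrt{\pi\mu}\ge\tau$. Then (6), applied to $\sqrt\mu$, gives $\|P\psi\|\ge\tau/2$. Also $\|P\psi\|^2=\int\psi\,P\psi\le\|P\psi\|\int\psi|e|$. It follows that

$$\int_R\sqrt{\pi\rho_R}\ge\omega,\qquad\text{where }\omega=\frac{\tau}{2\sqrt r}. \tag{13}$$

First take $R$ to be the whole cube, and put $a=\int\sqrt{\pi\rho_R}\ge\omega$. Under $\rho_R$, the variable $\sqrt{|f|/\rho_R}$ has mean $a\sqrt J$ and second moment at most $J$. Under $\pi$, its reciprocal has mean $a/\sqrt J$ and second moment at most $1/J$. The ratio of the two sample means is the geometric bridge estimate of Meng & Wong (1996). With polynomially many draws it gives the required $\hat J$.

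Put $\hat\pi=|f|/\hat J$, so that $\pi/2\le\hat\pi\le2\pi$. Starting from $S_0=0$, define

$$R_i=\{\hat\pi>2S_i\},\qquad S_{i+1}=S_i+\rho_{R_i}.$$

On $R_i$ we have $\hat\pi-S_i\ge\pi/4$. Suppose some $\mu\in\mathcal P_1$ has $\int_{R_i}\sqrt{\pi\mu}\ge\tau$. By (12) and (13), this round increases $\int\min(\hat\pi,S_i)$ by at least $\omega^2/8$.

That integral never exceeds 2. So within $n=\lceil16/\omega^2\rceil+1$ rounds we meet a set $R_i$ for which no such $\mu$ exists. The sets decrease, so none exists for $R=R_n$ either. Off $R_n$ we have $\pi\le4S_n$. Take $\rho=S_n/n$ and $\Lambda_0=4n$. $\square$

### 5.2 Products from two slices

Conditioning on random coordinates weakens the dependence among the others (Montanari 2008, Raghavendra & Tan 2012, Austin 2020). We need a product on all $d$ coordinates, so we condition twice and join two halves.

Given a tractable step density $\rho$, draw a random $Q\in\mathcal P_1$ as follows.

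1. Draw $u_1,\dots,u_d$ uniformly on $(0,1)$ and $s$ uniformly on $(0,1/2)$, all independently.
2. Put $H=\{j:u_j>1/2\}$ and $C=\{j:u_j\le s\}$. Put $H'=\{j:u_j\le1/2\}$ and $C'=\{j:u_j>1-s\}$.
3. Draw $Y$ and $Y'$ independently from $\rho$, and set

$$Q(x)=\prod_{j\in H}\rho(x^j\mid Y_C)\prod_{j\in H'}\rho(x^j\mid Y'_{C'}). \tag{14}$$

Subscripts denote subvectors, and the arguments of a density show which marginal or conditional is meant.

**Lemma 5** Let $\alpha$ be a density with $\alpha\le\Lambda\rho$ and $\alpha\le\Lambda\mu$ for some $\mu=\prod_j\mu_j\in\mathcal P_1$. Then $E\int\min(\alpha,Q)\ge\Lambda^{-11}/2$.

**Proof:** Write $\lambda=\log\Lambda$. The Kullback–Leibler divergences of $\alpha$ from $\rho$ and from $\mu$ are at most $\lambda$, and the same holds for their marginals.

Fix the four sets, and change the law of the conditioning points. Draw $X$ from $\alpha$. Given $X$, independently draw $Y_C$ from $\alpha(\cdot\mid X_H)$ and $Y'_{C'}$ from $\alpha(\cdot\mid X_{H'})$. Write $\tilde E$ for expectation under this new law. Conditionally on the sets,

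$$E\int\sqrt{\alpha Q}\;\ge\;\tilde E\bigg(\frac{\rho(Y_C)}{\alpha(Y_C\mid X_H)}\cdot\frac{\rho(Y'_{C'})}{\alpha(Y'_{C'}\mid X_{H'})}\cdot\sqrt{\frac{Q(X)}{\alpha(X)}}\bigg). \tag{15}$$

We bound the mean logarithm of each factor. Note that $(Y_C,X_H)$ has the same law as $(X_C,X_H)$, and likewise for the primed sets.

The negative mean logarithm of the first factor is the mutual information of $X_C$ and $X_H$, plus the divergence of $\alpha(x_C)$ from $\rho(x_C)$. The mutual information is at most $\lambda$, because $\mu$ is a product. The sum is therefore at most $2\lambda$. The second factor obeys the same bound.

For the third factor, define for $j\notin S$

$$\kappa(j,S)=\tilde E\log\frac{\alpha(X^j\mid X_S)}{\rho(X^j\mid X_S)}\ge0.$$

Replacing the numerator by $\mu_j(X^j)$ can only lower this expectation. Writing $\alpha/Q=(\alpha/\mu)(\mu/Q)$, we obtain

$$\tilde E\log\frac{\alpha(X)}{Q(X)}\le\lambda+\sum_{j\in H}\kappa(j,C)+\sum_{j\in H'}\kappa(j,C'). \tag{16}$$

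Let $S_{j,v}$ contain each index other than $j$ independently with probability $v$. Apply the chain rule for the divergence of $\alpha$ from $\rho$, with the coordinates in a uniformly random order. This gives

$$\sum_j\int_0^1E\,\kappa(j,S_{j,v})\,dv\le\lambda.$$

An index lies in $H$ with probability $1/2$, and $s$ has density 2 on $(0,1/2)$. Hence the first sum in (16) has mean $\sum_j\int_0^{1/2}E\,\kappa(j,S_{j,v})\,dv\le\lambda$. By symmetry, so does the second.

Jensen's inequality in (15), over both the points and the sets, now gives

$$E\int\sqrt{\alpha Q}\ge e^{-4\lambda-3\lambda/2}=\Lambda^{-11/2}.$$

The lemma follows from (12) and Jensen's inequality. $\square$

**Lemma 6** Fix $c\ge1$ and $p\in\mathcal P_M$ with $\int\min(\pi,cp)>\epsilon$. Without knowing $p$, we can find $\hat J$ and $Q_1,\dots,Q_N\in\mathcal P_1$ in $\mathrm{poly}(d,B,M,c,1/\epsilon)$ steps such that, with high probability,

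$$|J/\hat J-1|\le\epsilon,\qquad\int\big(\min(\pi,cp)-N\bar Q\big)_+\le2\epsilon. \tag{17}$$

**Proof:** For any set $R$,

$$\int_R\min(\pi,cp)\le\int_R\sqrt{c\pi p}\le\sqrt{cM}\,\max_m\int_R\sqrt{\pi\mu_m}.$$

Take $\tau=\epsilon/\sqrt{cM}$. With $R$ the whole cube, this inequality shows that Lemma 4 applies. It also shows that the set $R$ of that lemma carries at most $\epsilon$ of the mass of $\min(\pi,cp)$.

Draw $Q_1,Q_2,\dots$ independently by (14). For the analysis only, define

$$h_0=\min(\pi,cp)1_{R^c},\qquad h_i=(h_{i-1}-Q_i)_+ .$$

Suppose $\int h_i>\epsilon$. Then one of the $M$ pieces $h_i\gamma_m\mu_m/p$ has mass at least $\epsilon/M$. Normalize that piece to a density $\alpha$, and put $\Lambda=\Lambda_0cM/\epsilon$. Then $\alpha$ is at most each of $\Lambda\mu_m$, $\Lambda\rho$ and $\Lambda h_i$. By Lemma 5, the next draw lowers $\int h_i$ by at least $\Lambda^{-12}/2$ in conditional expectation.

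The total decrease is at most one, and so $\Pr(\int h_n>\epsilon)\le2\Lambda^{12}/n$. Take $n=\lceil2\Lambda^{12}/\beta\rceil$, append the uniform density, and use $\sum_kQ_k\le N\bar Q$. $\square$

### 5.3 Fitting the sampling density

**Proof of Theorem 2:** It suffices to obtain errors that are constant multiples of $\epsilon$. After applying Lemma 6, we write

$$\hat\pi=|f|/\hat J,\qquad g=\min(\hat\pi,N\bar Q).$$

Under (17), $\int|\hat\pi-\pi|\le\epsilon$.

*Part (a).* Let $p$ minimize $\Delta_c$. If $\int\min(\pi,cp)\le\epsilon$, then $\Delta_c(p)\ge1-\epsilon$ and any output satisfies the claim. Otherwise (17) holds with high probability.

Put $a^*=\int(g-cp)_+$. Two pointwise identities give

$$\int(\hat\pi-g)+a^*=\int\big(\hat\pi-\min(cp,N\bar Q)\big)_+$$

and

$$\int\big(\pi-\min(cp,N\bar Q)\big)_+=\Delta_c(p)+\int\big(\min(\pi,cp)-N\bar Q\big)_+.$$

Therefore

$$\int(\hat\pi-g)+a^*\le\Delta_c(p)+3\epsilon. \tag{18}$$

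Take a grid of values $\lambda\in[0,1]$, including both ends, with spacing at most $\epsilon/(N^2+c)$. For each one, run Algorithm 1 with $L=N$ and

$$\ell(x,\theta)=(g/\bar Q-\theta)_++\lambda\theta_+ .$$

Clip the output to $[0,N]$, which cannot increase the loss, and put $q_\lambda=\theta\bar Q$. Define

$$a_\lambda=\int(g-q_\lambda)_+,\qquad b_\lambda=\int q_\lambda-c.$$

Lemma 2 with $\kappa=c$ gives $a_\lambda+\lambda b_\lambda\le a^*+\epsilon$. Since $|b_\lambda|\le N^2+c$, the minimax theorem shows that probability vectors $w$ on the grid satisfy

$$\min_w\Big\{\sum_\lambda w_\lambda a_\lambda+\Big(\sum_\lambda w_\lambda b_\lambda\Big)_+\Big\}=\max_{0\le v\le1}\min_\lambda(a_\lambda+vb_\lambda)\le a^*+2\epsilon.$$

Estimate every $a_\lambda$ and $b_\lambda$ to within $\epsilon$ by sampling from $N^{-1}\sum_kQ_k$. Solving the resulting linear program gives a vector $w$ whose true objective is at most $a^*+6\epsilon$.

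Put $\tilde q=\sum_\lambda w_\lambda q_\lambda+\epsilon\bar Q/N$ and $q=\tilde q/\int\tilde q$. This density is explicit. Since $\int(\tilde q-cq)_+=(\int\tilde q-c)_+$, convexity gives $\int(g-cq)_+\le a^*+7\epsilon$. Combining this with (18),

$$\Delta_c(q)\le\epsilon+\int(\hat\pi-g)+\int(g-cq)_+\le\Delta_c(p)+11\epsilon.$$

*Part (b).* Let $p$ minimize $V$, and apply Lemma 6 with $c=K/\epsilon$. Here $\Delta_c(p)\le\epsilon$, so the hypothesis of the lemma holds. Then (17) supplies $\hat J$ and gives $\int(\pi-N\bar Q)_+\le3\epsilon$.

Put $\tilde\pi=(\hat J/J)g\le\pi$. Because $\hat J/J\le2$,

$$\int(\pi-\tilde\pi)\le2\int(\hat\pi-N\bar Q)_+\le8\epsilon.$$

Also $\int g^2/p\le4K$. Apply Lemma 3 with $\Gamma=N$ and accuracy $\epsilon/\sqrt K$, and multiply its conclusion by $\hat J/J$. This yields

$$\Big(\int\frac{\tilde\pi^2}{q}\Big)^{1/2}\le(V_M^*)^{1/2}+\frac{2\epsilon}{\sqrt K}.$$

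Squaring gives the bound $V_M^*+8\epsilon$. $\square$

## 6 Examples

### 6.1 A censored double Gaussian

Lepage (1978) tests VEGAS on a sum of two Gaussian spikes of width $a\le1$, centered at $(1/3,\dots,1/3)$ and $(2/3,\dots,2/3)$. Multiply that integrand by the indicator of an arbitrary set holding at least a tenth of its mass. The result may be nowhere smooth, and a local Markov chain may be unable to move through it.

Section 3.2 gives $V_2^*\le10e$ with $B$ of order $d/a$. Suppose the pilot points come from the two uncensored spikes, in unknown proportions of at least one percent each. Then $V(\nu)\le500$, and Theorem 3 applies at a cost polynomial in $d$, $1/a$, $M$ and $1/\epsilon$, for any $M\ge2$. The algorithm is not told the centers, the form of the spikes or the censoring set.

### 6.2 Hidden spikes

The training cost in Theorem 1 must grow with $K$. Let $f$ be the indicator of a randomly chosen cell, times a random sign, and let $q_0$ be uniform. Then $K=B^d$ and the benchmark variance is zero. An algorithm making at most $K/2$ evaluations sees only zeros with probability at least $1/2$. Its mean squared error, averaged over $f$, is then at least $J^2/2$.

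The discarded mass in Theorem 2(b) is also needed. Let $B\ge2$, let $F$ be a randomly chosen cell, and put

$$\pi=1-\zeta+\zeta B^d1_F,\qquad\zeta=B^{-d/4}.$$

Then $V_2^*=1$. With probability tending to one as $d\to\infty$, polynomially many draws and evaluations cannot distinguish this integrand from a constant. The fitted $q$ then gives $F$ a probability of order at most $B^{-d}$. Since $V(q)\ge\zeta^2/q(F)$, the full variance is exponentially large.

## 7 Discussion

We have shown that the nonconvexity of mixture fitting does not prevent an efficient sampler from matching the best mixture of products. Finding the mass remains a real obstacle, as Section 6.2 shows. A safe start removes that obstacle. So do pilot points that cover the mass, when a good mixture exists, apart from a fraction $\epsilon$ of the mass.

Theorem 1 can be read as a rate. Spend $\sqrt n$ of a total budget of $n$ evaluations on training. Once $n$ exceeds a polynomial in $d,B,M,N,K$, the excess of $n\,\mathrm{Var}(\hat I)$ over the benchmark is at most $J^2$ times such a polynomial times $n^{-r}$. The exponent $r>0$ is an absolute constant, so it does not deteriorate with the dimension.

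The results have several limitations. The exponents are large, and we have not implemented the algorithms. The cost is polynomial in $B$, so it grows with the reciprocal of the narrowest width to be resolved. Section 3.2 does not cover unbounded beta factors, and our benchmark does not use control variates. Finally, the fitted density is built from clipped tensor trains. We do not know whether an actual mixture of polynomially many products with the same guarantee can be found in polynomial time.

## Appendix: Proof of Theorem 3

The algorithms of Theorem 2 use a fixed polynomial number of draws. It therefore suffices to produce one point whose law is within $14d\zeta$ of $\pi$ in total variation, in $\mathrm{poly}(d,B,M,K,1/\zeta)$ steps. Independent runs with small $\zeta$ can then replace all the draws.

We use a particle method that looks ahead along the pilot points. Shestopaloff & Doucet (2019) use that idea for state space models.

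**The sampler.** Put $G=KM/\zeta$ and $\sigma=(\zeta/G)^2$. Draw $L=\lceil1/(\sigma\zeta)\rceil$ pilot points from $\nu$, and use $n=\lceil GB/(\sigma\zeta)^2\rceil$ particles.

At stage $j$ the particles are points $A_i\in(0,1)^j$ with weights $W_i$. At stage zero they are empty, with weights $1/n$. For $j<d$, let $b_l$ hold the last $d-j$ coordinates of pilot $l$, and put

$$P_i=\frac1{2n}+\frac1{2L}\sum_{l=1}^L\frac{W_i|f(A_i,b_l)|}{\sum_{i'}W_{i'}|f(A_{i'},b_l)|},$$

reading $0/0$ as $1/n$. Each new particle independently chooses parent $i$ with probability $P_i$, appends a uniform coordinate, and receives weight $W_i/(nP_i)$. At stage $d$, output $A_i$ with probability proportional to $W_i|f(A_i)|$, or any point if these all vanish.

By induction on the stage, for every $\phi\ge0$,

$$E\Big(\sum_iW_i\phi(A_i)\,\Big|\,\text{pilots}\Big)=\int\phi. \tag{19}$$

**The pilots cover most of the mass.** Let $p$ minimize $V$, and put $h=\min(\pi,Kp/\zeta,K\nu/\zeta)$. Then $\int h\ge1-2\zeta$.

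Fix $j<d$ and write $x=(a,b)$ with $a\in(0,1)^j$. Let $u(a)$ be the unweighted average of the $M$ component marginals of $p$, and let $v(b)$ be the marginal of $p$. Then

$$h(a,b)\le G\,u(a)v(b),\qquad h\le G\nu. \tag{20}$$

Put $h(a)=\int h(a,b)\,db$. Define $\pi(a\mid b)$ to be zero unless $0<\pi(b)<\infty$. Say that $b$ *supports* $a$ if $\pi(a\mid b)\ge h(a)/2$. The values of $b$ that do not support $a$ contribute at most $h(a)/2$ to $h(a)$.

The set $\Omega=\{b:v(b)>\nu(b)/\sqrt\sigma\}$ has $\nu$-probability at most $\sqrt\sigma$, and hence $h$-mass at most $G\sqrt\sigma$. Suppose that the values of $b$ supporting $a$ have $\nu$-probability below $\sigma$. Then (20) gives

$$h(a)/2\le\int_\Omega h(a,b)\,db+G\sqrt\sigma\,u(a).$$

Integrating shows that such points $a$ carry $h$-mass at most $4G\sqrt\sigma=4\zeta$.

Call $a$ *good* if at least $\sigma L/2$ pilots support it. By Chebyshev's inequality, any other $a$ fails to be good with probability at most $4/(\sigma L)\le4\zeta$. Let $h^*$ be $h$ restricted to the points whose first $j$ coordinates are good for every $j<d$. Then

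$$E\int h^*\ge1-2\zeta-8d\zeta. \tag{21}$$

**The particles track the covered mass.** Condition on the pilots. Let $h_j^*$ be the marginal of $h^*$ on the first $j$ coordinates, and put $T_j=\sum_iW_ih_j^*(A_i)$ at stage $j$. This is a martingale with $T_0=\int h^*$.

Put $R_l=\sum_iW_i\pi(A_i\mid b_l)$ and $\bar R=L^{-1}\sum_lR_l$. By (19), $E\bar R\le1$. If $A_i$ is good and $h(A_i)>0$, then the Cauchy–Schwarz inequality gives

$$P_i\ge\frac{W_ih(A_i)}{4L}\sum_{l:\,b_l\text{ supports }A_i}\frac1{R_l}\ge\frac{\sigma^2W_ih(A_i)}{16\bar R}.$$

A univariate step density is at most $B$, so (20) implies $h_{j+1}^*(a,t)\le GB\,u(a)$. Also $\int h_{j+1}^*(a,t)\,dt\le h(a)$, and this integral vanishes unless $a$ is good. The conditional variance of $T_{j+1}$ given stage $j$ is therefore at most

$$\frac1n\sum_i\frac{W_i^2}{P_i}\int h_{j+1}^*(A_i,t)^2\,dt\le\frac{16GB}{n\sigma^2}\,\bar R\sum_iW_iu(A_i).$$

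The last sum has mean one, by (19). Taking square roots and using the Cauchy–Schwarz inequality again gives $E|T_{j+1}-T_j|\le4\zeta$.

**The output.** At stage $d$, put $Y=\sum_iW_i\pi(A_i)$. Then $Y\ge T_d$ and $EY=1$. By (21) and the bound on the increments,

$$E(Y-1)_+=E(1-Y)_+\le2\zeta+12d\zeta\le14d\zeta.$$

Let $\hat P$ be the law of the output given the particles. For any set $F$, equation (19) gives $\pi(F)=E(Y\hat P(F))$. Hence

$$\pi(F)-E\hat P(F)=E\big((Y-1)\hat P(F)\big)\le14d\zeta.\qquad\square$$
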